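\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[left=2cm,right=2cm,bottom=2cm]{geometry}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mF}{\mathcal{F}}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\begin{center}
\textbf{\Large EXACT SIMULATION AT THE RELATIVE ENTROPY BOUND\\[4pt]
FOR SMOOTH FAMILIES OF MARKOV CHAINS}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5in}

\noindent \textbf{\large ABSTRACT:}
We observe a process with law $\nu_t$, where $t$ is unknown, and must produce a process whose law is exactly $\nu'_t$. We consider compact smooth families of irreducible aperiodic finite state Markov chains with fixed transition graphs, the observed family being smoothly embedded. We show that the least expected number of observations per output symbol is asymptotically
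\[
\sup_{s\ne t}\frac{D(\nu'_t\|\nu'_s)}{D(\nu_t\|\nu_s)}~,
\]
where $D$ is the relative entropy rate. One sequence of procedures attains this for all $t$. A converse to the data processing inequality follows: if all relative entropy rates contract by a fixed factor less than one, then a single stationary finitary channel takes every $\nu_t$ to $\nu'_t$. We also obtain the optimal rate of a Bernoulli factory with many outputs, for smooth functions from a compact subinterval of $(0,1)$ into $(0,1)$.

For two hypotheses we show that, if the number of observations may be random but must be independent of the data, the optimal rate is governed by the R\'{e}nyi divergence rates of the orders between $0$ and $1$. This rests on Anantharam's variational characterization of these rates.

\newpage

\section{Introduction}

When can data from one statistical model be turned into data from another, without knowledge of the parameter? This is Blackwell's problem of the comparison of experiments \cite{Bl}. Each divergence that satisfies the data processing inequality supplies a necessary condition, and one would like to know which of these conditions are the real obstructions. For two i.i.d.\ hypotheses and a large fixed number of observations, Mu, Pomatto, Strack and Tamuz \cite{MPST} showed that the rate of exact conversion is determined by the R\'{e}nyi divergences of all orders. For finitely many hypotheses, multivariate R\'{e}nyi divergences are needed \cite{FFHT}.

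Our starting point is the paper of Anantharam \cite{An}, which expresses the R\'{e}nyi divergence rate between Markov chains $\nu$ and $\theta$ through the relative entropy rates of a third chain $\mu$ with respect to them. This locates the R\'{e}nyi obstructions: they come from atypical data, which look as if drawn from $\mu$. A procedure that decides when to stop can afford to be slow on such data, unless $\mu$ itself belongs to the model. One may therefore hope that only the relative entropies within the model matter for such procedures.

We prove that this is so, even when the output must have exactly the right law for a continuum of parameters. Our assumptions are that the two families are compact and smooth, that each has a fixed irreducible aperiodic transition graph, and that the observed family is smoothly embedded. Theorem \ref{thm:rate} gives the optimal expected sample size to first order, simultaneously at every parameter. Theorem \ref{thm:channel} shows that contraction of relative entropy rates is necessary, and uniformly strict contraction sufficient, for exact conversion by a stationary finitary channel. Theorem \ref{thm:renyi} shows, for two hypotheses, which R\'{e}nyi divergences reappear if the sample size cannot depend on the data.

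The lower bound in Theorem \ref{thm:rate} is the classical argument of Wald \cite{Wa}; the point is that it can be attained. For two hypotheses and Brownian observations, Morris and Strack \cite{MS} identified the expected time needed to realize an experiment with a relative entropy. Exact simulation for a continuum of parameters is studied under the name of Bernoulli factories. Existence is due to Keane and O'Brien \cite{KO}, and the cost of a single output is studied in \cite{NP,HNP,Hu,Me}. For many outputs, Elias \cite{El} treated the case of fair output bits, and Nacu and Peres \cite{NP} asked whether the entropy bound can be approached in general. Corollary \ref{cor:coin} gives the optimal rate for smooth functions. Finitary codes onto a single target of lower entropy are constructed in \cite{KS} and, with an unknown i.i.d.\ source, in \cite{HHPR}. We know of no earlier determination of the exact simulation rate for general smooth models, even in the i.i.d.\ case.

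Several tools are borrowed. The first stage of our procedure is modelled on the comparison of Gaussian experiments in Le Cam's local asymptotic theory \cite{LC}. Lemma \ref{lem:regular} is a multivariate form, with explicit scaling, of the iterated polynomial approximation used in \cite{KO,NP,HNP}. The stationary construction passes unused observations between blocks, in the spirit of \cite{HHPR}, and uses coupling from the past \cite{PW}. The main new step is a procedure whose output probabilities lie \emph{below} the target probabilities for every output and every parameter, and which leaves a remainder smooth enough to be simulated at negligible expected cost.

Section \ref{sec:setup} gives the definitions, Section \ref{sec:statement} states the results, and Section \ref{sec:discussion} discusses them. The central construction, for i.i.d.\ observations, is in Section \ref{sec:iid}. The three theorems are proved in Sections \ref{sec:rate}, \ref{sec:channel} and \ref{sec:renyi}, and Section \ref{sec:end} lists some remaining questions. Two analytic lemmas are proved in appendices.

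\section{Setup}\label{sec:setup}

Let $S$ and $S'$ be finite sets with at least two elements, each carrying a fixed irreducible aperiodic directed graph. A \emph{chain} is a stationary Markov chain whose transition probabilities $\nu(j|i)$ are positive exactly on the edges of the graph. This includes i.i.d.\ processes of full support. We write $\nu^{(n)}$ for the law of $(X_0,\dots,X_n)$. If $\pi$ is the stationary distribution of $\nu$, the relative entropy rate and the entropy rate are
\[
D(\nu\|\theta):=\sum_i\pi(i)D\big(\nu(\cdot|i)\,\|\,\theta(\cdot|i)\big)~,\qquad
H(\nu):=\sum_i\pi(i)H\big(\nu(\cdot|i)\big)~.
\]
For real $\alpha\ne0,1$, the R\'{e}nyi divergence rate $R_\alpha(\nu\|\theta)$ is normalized as in \cite{An}, so that
\begin{equation}\label{eq:renyi}
\log\sum_x\nu^{(n)}(x)^\alpha\,\theta^{(n)}(x)^{1-\alpha}=n\,\alpha(\alpha-1)R_\alpha(\nu\|\theta)+O(1)~.
\end{equation}
By the Perron--Frobenius theorem the error term is uniform in $0<\alpha<1$. The rate tends to $D(\nu\|\theta)$ as $\alpha\to1$ and to $D(\theta\|\nu)$ as $\alpha\to0$, see \cite{RAC}. For $0<\alpha<1$, \cite[Thm.~2]{An} states that
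\begin{equation}\label{eq:var}
\alpha(1-\alpha)R_\alpha(\nu\|\theta)=\min_\mu\big(\alpha D(\mu\|\nu)+(1-\alpha)D(\mu\|\theta)\big)~.
\end{equation}
Here $\mu$ ranges over the probability distributions on the edges with equal marginals, each viewed as a stationary Markov process. On this compact convex set $D(\cdot\|\nu)$ is continuous and convex.

Let $T$ be a compact smooth manifold, possibly disconnected and possibly with boundary. Finite sets are allowed, and smooth means $C^\infty$. We are given chains $(\nu_t)_{t\in T}$ on $S$, the \emph{source}, and chains $(\nu'_t)_{t\in T}$ on $S'$, the \emph{target}. Their stationary distributions are $\pi_t$ and $\pi'_t$. We assume throughout:
\begin{quote}
(A) The transition probabilities of $\nu_t$ and $\nu'_t$ are smooth in $t$, and the map $t\mapsto[\nu_t(j|i)]$ is injective with injective derivative.
\end{quote}
Define, with $\sup\emptyset:=0$,
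\[
r(t):=\sup_{s\in T,\ s\ne t}\frac{D(\nu'_t\|\nu'_s)}{D(\nu_t\|\nu_s)}~.
\]
This function is lower semicontinuous. It is bounded, by Pinsker's inequality and because (A) makes the target matrix a Lipschitz function of the source matrix.

A \emph{simulator of length $n$} has access to auxiliary randomness independent of the source. It reads $X_0,\dots,X_N$, where $N$ is a stopping time, and outputs a word in $(S')^{n+1}$. It does not know $t$. For every $t\in T$, when $X$ has law $\nu_t$, we require that $N$ be almost surely finite and that the output have law exactly $\nu_t'^{(n)}$. The simulator is \emph{deterministic} if it uses no auxiliary randomness, and \emph{nonadaptive} if $N$ depends on the auxiliary randomness alone. There are no computational restrictions.

A \emph{stationary channel} is a measurable shift-commuting map $(X,\xi)\mapsto Y$ of two-sided sequences, where $\xi$ is an i.i.d.\ uniform noise sequence independent of $X$. It is \emph{finitary} if there is a radius $W$, almost surely finite under every $\nu_t$, such that the event $\{W\le m\}$, and $Y_0$ on this event, are determined by $(X_k,\xi_k)_{|k|\le m}$.

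Below, $c$ and $C$ denote positive constants that may change from line to line. They never depend on $n$, on the unknown parameter, or on the output.

\section{Statement of the main results}\label{sec:statement}

\begin{thm}\label{thm:rate}
Assume (A). There is a constant $C$ such that every simulator of length $n$ satisfies $E_tN\ge nr(t)-C$ for all $t\in T$. There are simulators of lengths $n=1,2,\dots$ whose stopping times satisfy
\[
\frac1n E_tN_n\to r(t)\quad\mbox{uniformly in } t\in T~.
\]
Both statements hold for deterministic simulators with $r(t)$ replaced by $\max\{r(t),H(\nu'_t)/H(\nu_t)\}$.
\end{thm}

\begin{thm}\label{thm:channel}
Assume (A), and consider the condition
\begin{equation}\label{eq:contract}
D(\nu'_t\|\nu'_s)\le\kappa\,D(\nu_t\|\nu_s)\quad\mbox{for all } s,t\in T~.
\end{equation}
If it holds for some $\kappa<1$, there is a stationary finitary channel that takes $\nu_t$ to $\nu'_t$ for every $t\in T$. If there is such a channel, it holds with $\kappa=1$.
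\end{thm}

\begin{thm}\label{thm:renyi}
Let $T$ have two elements, with source chains $\nu\ne\theta$ and corresponding target chains $\nu',\theta'$. The infimum of $EN/n$ over nonadaptive simulators of length $n$ converges, as $n\to\infty$, to
\[
r_*:=\sup_{0<\alpha<1}\frac{R_\alpha(\nu'\|\theta')}{R_\alpha(\nu\|\theta)}~.
\]
\end{thm}

\begin{rem}
Letting $s\to t$ in the definition of $r(t)$ gives the largest ratio of Fisher informations at $t$, which is the bound of Cram\'{e}r--Rao type. The example after Corollary \ref{cor:coin} shows that $r(t)$ can exceed it by any factor.
\end{rem}

\section{Discussion}\label{sec:discussion}

Write $h$ and $d$ for the binary entropy and the binary relative entropy. For coin tossing, Theorem \ref{thm:rate} reads as follows.

\begin{cor}\label{cor:coin}
Let $I\subset(0,1)$ be a compact interval and let $f:I\to(0,1)$ be smooth. Given only a coin of unknown bias $p\in I$, one can produce $n$ independent tosses of bias $f(p)$ with an expected number of tosses equal to
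\[
n\max\left\{\frac{h(f(p))}{h(p)}~,\ \sup_{q\in I,\ q\ne p}\frac{d(f(p)\|f(q))}{d(p\|q)}\right\}+o(n)~,
\]
uniformly in $p$. No procedure valid on all of $I$ has a smaller leading coefficient at any $p\in I$.
\end{cor}

So for smooth $f$ the entropy bound can be approached precisely where the second term does not exceed the first. Take $f(p)=2p$ on $I=[\delta,\frac12-\delta]$, with $0<\delta<\frac14$. The limit $q\to p$ gives $2(1-p)/(1-2p)>2>h(2p)/h(p)$, so the entropy bound is never attained. At fixed $p$, the ratio at $q=\frac12-\delta$ tends to infinity as $\delta\to0$, while the limit $q\to p$ does not involve $\delta$.

For two i.i.d.\ hypotheses there are now three rates, each a supremum of $R_\alpha(\nu'\|\theta')/R_\alpha(\nu\|\theta)$. For a fixed sample size it is taken over all orders \cite{MPST}. For a random sample size independent of the data it is taken over $0<\alpha<1$. For a stopping time only the limits $\alpha\to0$ and $\alpha\to1$ remain.

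These rates do differ. Fix the source, and let the target be coins of biases $\delta$ and $\delta^2$. As $\delta\to0$, the target has $R_3\to\infty$, while its divergences of orders in $(0,1)$ tend to zero uniformly. Next fix a target with $\nu'\ne\theta'$, and let the source distributions be $\frac12(1,1-\delta,\delta)$ and $\frac12(1,\delta,1-\delta)$. Both relative entropies tend to infinity, while $R_{1/2}\le4\log2$. By Theorem \ref{thm:channel}, the first example also shows that a finitary channel can increase a R\'{e}nyi divergence rate by an arbitrarily large factor.

\section{The construction in the i.i.d. case}\label{sec:iid}

We work with finitely many source dice, indexed by $i$, and finitely many target dice, indexed by $j$. They will later be the rows of the transition matrices. The biases of the source dice form a point $p$ in a product $\Delta$ of simplices, of dimension $k\ge1$. Those of the target dice form a point in a product $\Delta'$. We use Euclidean coordinates obtained by omitting one face of each die. In this section $T$ is a compact smooth submanifold of the interior of $\Delta$, and the target biases are $F(p)$, where $F$ maps $T$ smoothly into the interior of $\Delta'$.

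Fix positive rationals $a_i,b_j$, and consider only those $n$ for which all $na_i$ and $nb_j$ are integers. Put
\[
D_a(z\|p):=\sum_ia_iD(z_i\|p_i)~,\qquad H_a(z):=\sum_ia_iH(z_i)~,
\]
and define $D_b,H_b$ on $\Delta'$ likewise. Let $Q_p$ be the law of a table $y$ of independent rolls, $nb_j$ of them from target die $j$, with biases $F(p)$. Let $\hat y\in\Delta'$ be the empirical distributions of the table. A \emph{round} is one fresh roll of every source die.

\begin{prop}\label{prop:dice}
Suppose that $p_0\in T$ and $\kappa<1$ satisfy
\begin{equation}\label{eq:hyp}
D_b(F(p_0)\|F(p))\le\kappa D_a(p_0\|p)\quad\mbox{for all } p\in T~.
\end{equation}
Then there are a neighborhood $V$ of $p_0$ and, for each $n$, a procedure with the following properties. It rolls each source die $i$ exactly $na_i$ times and then uses $M_n$ rounds. Its output has law $Q_p$ for every $p\in T$, and
\[
\sup_{p\in T}E_pM_n=O(n)~,\qquad\sup_{p\in V\cap T}E_pM_n=o(n)~.
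\]
If also $H_b(F(p_0))<H_a(p_0)$, the procedure needs no auxiliary randomness.
\end{prop}

We need a simulation method whose cost is right up to a constant factor. Call a positive $C^4$ function $f$ on $\Delta$ \emph{$(n,c_0)$-regular} if
\[
|\partial^\beta f|\le c_0\,n^{|\beta|/2}f\quad\mbox{for all multi-indices } |\beta|\le4~.
\]
Up to a change of $c_0$, this is equivalent to $|\partial^\beta\log f|\le c_0n^{|\beta|/2}$ for $1\le|\beta|\le4$.

\begin{lem}\label{lem:regular}
Let $(f_e)$ be finitely many $(n,c_0)$-regular functions with sum one. There is a procedure that outputs $e$ with probability $f_e(p)$, for every $p\in\Delta$, using at most $Cn$ rounds on average. Its randomization consists of one geometric variable and one choice of $e$ from a known distribution. The constant $C$ and the geometric parameter depend only on $c_0$ and $\Delta$.
\end{lem}

The proof is in Appendix \ref{app:regular}. We now prove Proposition \ref{prop:dice}.

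\medskip\noindent\textbf{Step 1: extending the model.}
Let $G(z)$ be the Hessian of $D_a(z\|\cdot)$ at $z$. Extend $F$ to a smooth map from all of $\Delta$ into the interior of $\Delta'$, so that its derivative at $p_0$ vanishes on the $G(p_0)$-orthogonal complement of the tangent space of $T$. To do this, make $F$ constant along that complement near $p_0$, and combine this with any other extension by a partition of unity.

Let $A(z)$ be the derivative of $F$, let $G'(z)$ be the Hessian of $D_b(F(z)\|\cdot)$ at $F(z)$, and put
\[
B:=G-A^{\top}G'A~.
\]
Letting $p\to p_0$ in \eqref{eq:hyp} gives $A^\top G'A\le\kappa G$ on the tangent space at $p_0$. At a boundary point a half-space of directions suffices, since quadratic forms are even. By our choice of extension, $B(p_0)$ is positive definite.

There are therefore open sets $O\supset T$ and $U\ni p_0$, with compact closures in the interior of $\Delta$, such that $B$ is uniformly positive definite on $U$ and
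\begin{equation}\label{eq:gap}
D_a(z\|p)-D_b(F(z)\|F(p))\ge c|z-p|^2\quad\mbox{for } z\in U,\ p\in O~.
\end{equation}
Indeed, when $z$ and $p$ lie in a small ball about $p_0$, this is Taylor's theorem. For $z=p_0$ and $p\in T$ outside the ball, the left side is bounded below by a positive constant, by \eqref{eq:hyp}, and this persists in neighborhoods. We may take $U\subset O$ as small as we wish. Fix a compact neighborhood $T_1\subset O$ of $T$.

\medskip\noindent\textbf{Step 2: approximating the target from below.}
Let $Z\in\Delta$ be the empirical distributions of the initial rolls. A sample from $Q_Z$ fluctuates too much, since $Z$ is random. We compensate by favoring tables whose empirical distribution is unusually close to $F(Z)$. Put $u(y,z):=\sqrt n\,(\hat y-F(z))$ and, for $z\in U$,
\[
\gamma_z(u):=\left(\frac{\det G(z)}{\det B(z)}\right)^{1/2}\exp\Big(-\frac12\sigma^\top B(z)^{-1}\sigma\Big)~,\qquad\sigma:=A(z)^\top G'(z)u~.
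\]
Choose smooth functions $\chi,\phi$ with values in $[0,1]$. The function $\chi$ has compact support in $U$ and equals one near $p_0$. The function $\phi$ is supported in the unit ball and has $\phi(0)=1$. For $0<\epsilon<\frac12$ define
\begin{align}
K(y|z)&:=(1-\epsilon)\,\chi(z)\,Q_z(y)\,\gamma_z(u(y,z))\,\phi(\epsilon\,u(y,z))~,\label{eq:K}\\
w_y(p)&:=1-\frac{E_pK(y|Z)}{Q_p(y)}~,\nonumber
\end{align}
with $K(y|z):=0$ for $z\notin U$.

\begin{lem}\label{lem:below}
There is a constant $C$, independent of $\epsilon$, such that the following holds for all $n\ge n(\epsilon)$. We have $\sum_yK(y|z)\le1$ for all $z$. For all $y$ and all $p\in T_1$,
\begin{enumerate}
\item[(i)] $\epsilon/2\le w_y(p)\le1$;
\item[(ii)] $|\partial^\beta w_y(p)|\le C\epsilon\,n^{|\beta|/2}$ for $1\le|\beta|\le4$;
\item[(iii)] $w_y(p)\le C\epsilon\,(1+|u(y,p)|)$ if $\chi(p)=1$.
\end{enumerate}
\end{lem}

The proof is in Appendix \ref{app:below}. The procedure outputs $y$ with probability $K(y|Z)$, and otherwise goes on to Step 3. It goes on with probability $m(p):=\sum_yQ_p(y)w_y(p)$. The overall output law will be $Q_p$ provided that Step 3 samples from $Q_p(y)w_y(p)/m(p)$.

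\medskip\noindent\textbf{Step 3: simulating the remainder.}
We use rejection sampling, with fresh rounds. Since $w_y(p)$ is not small for atypical $y$, the proposal must have heavier tails than $Q_p$. Generate a table with law $Q_p$, one entry at a time, by Lemma \ref{lem:regular} with $n=1$. Choose uniformly a pair $(j,e)$, where $e$ is a face of target die $j$. Replace each roll of die $j$ by $e$, independently, with probability $\tau:=n^{-1/2}$. This takes at most $Cn$ rounds on average.

The resulting law is $Q_p(y)v_y(p)$, where $v_y$ is the average of the functions $v_y^{j,e}$ given, with $q:=F_j(p)(e)$, by
\[
\log v_y^{j,e}(p)=nb_j\Big(\log(1-\tau)+\hat y_j(e)\log\Big(1+\frac{\tau}{(1-\tau)q}\Big)\Big)
=\frac{b_j\sqrt n\,(\hat y_j(e)-q)}{q}+O(1)~.
\]
The middle expression has derivatives in $p$, of orders one to four, that are $O(\sqrt n)$. So $v_y$ is $(n,C)$-regular. For each die the deviations $\hat y_j(e)-F_j(p)(e)$ sum to zero, so the largest deviation is at least $c|\hat y-F(p)|$. Hence
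\begin{equation}\label{eq:v}
v_y(p)\ge c\,(1+|u(y,p)|)\quad\mbox{for all } y \mbox{ and all } p\in\Delta~.
\end{equation}

Choose smooth $\zeta_1,\zeta_2:\Delta\to[0,1]$, independent of $\epsilon$ and $n$, as follows. The function $\zeta_1$ equals one near $T$ and is supported in the interior of $T_1$. The function $\zeta_2$ equals one on a neighborhood $V$ of $p_0$ and is supported where $\chi=\zeta_1=1$. Put
\[
\lambda(p):=C_1\epsilon^{\zeta_2(p)}~,\qquad f_y(p):=\frac{w_y(p)^{\zeta_1(p)}}{\lambda(p)\,v_y(p)}~,
\]
where the numerator is one outside $T_1$. By (i), (iii) and \eqref{eq:v}, we can choose $C_1$, independent of $\epsilon$, so that $f_y\le\frac12$ on $\Delta$.

By (i) and (ii), $|\partial^\beta\log w_y|\le Cn^{|\beta|/2}$ on $T_1$ for $1\le|\beta|\le4$. Once $\sqrt n\ge\log(2/\epsilon)$, the same bound holds for $\zeta_1\log w_y$ and for $\log\lambda$. Thus $f_y$ is $(n,C)$-regular with $C$ independent of $\epsilon$. So is $1-f_y$, because $f_y\le1-f_y$. By Lemma \ref{lem:regular} we can accept a proposed $y$ with probability $f_y(p)$, at an expected cost of $Cn$ rounds. We repeat until a proposal is accepted.

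For $p\in T$, a trial proposes and accepts $y$ with probability $Q_p(y)w_y(p)/\lambda(p)$. So the accepted table has the required law, and the mean number of trials is $\lambda(p)/m(p)$. Step 3 is reached with probability $m(p)$, and Wald's identity gives
\[
E_pM_n\le C\lambda(p)\,n~.
\]
This is at most $Cn$ on $T$ and at most $C\epsilon n$ on $V\cap T$. Now let $\epsilon$ tend to zero with $n$, slowly enough that the preceding estimates apply and $\epsilon\sqrt n\to\infty$. For the finitely many remaining $n$, use Lemma \ref{lem:regular} entry by entry. This proves the first assertion.

\medskip\noindent\textbf{Step 4: removing the auxiliary randomness.}
Suppose $H_b(F(p_0))<H_a(p_0)$, and take $U$ so small that $H_b(F(z))\le H_a(z)-c$ on $U$. Every random choice above is from a known discrete distribution. The method of Knuth and Yao \cite{KY} makes such a choice with a mean number of fair bits at most two more than its entropy in bits. If the support has size $L$, it uses more than $l$ bits with probability at most $L2^{-l}$. Von Neumann's method produces a fair bit from $O(1)$ fresh rounds on average. A trial in Step 3 needs $O(n)$ bits on average, so supplying them in this way changes only constants.

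It remains to supply the bits for Step 2. None are needed unless $Z\in U$. In that case, by the cutoff $\phi$, the choice has at most $\exp(nH_b(F(Z))+o(n))$ outcomes. The initial rolls have been used only through $Z$, and given $Z$ they are uniform on a set of size $L'=\exp(nH_a(Z)+o(n))$. Following Elias \cite{El}, split this set into parts whose sizes are distinct powers of two, and write down the binary index of the observed rolls within their part. Continue this string, when necessary, with von Neumann bits. The resulting stream is fair and independent of $Z$. Its first portion is shorter than $l$ with probability at most $2^{l}/L'$. By the entropy gap and the two tail bounds, Step 2 needs $O(1)$ von Neumann bits on average. This completes the proof of Proposition \ref{prop:dice}. \hfill$\Box$

\section{Proof of Theorem \ref{thm:rate}}\label{sec:rate}

Consider first the lower bounds. We may assume $E_tN<\infty$. Let $N(i)$ be the number of observed transitions out of $i$. The Poisson equation for the function $1_{\{i\}}-\pi_t(i)$ has a solution bounded uniformly in $t$, so optional stopping gives $E_tN(i)\le\pi_t(i)E_tN+C$. By the data processing inequality and the chain rule for the stopped observations,
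\begin{align*}
nD(\nu'_t\|\nu'_s)&\le D(\pi_t\|\pi_s)+\sum_iE_tN(i)\,D\big(\nu_t(\cdot|i)\,\|\,\nu_s(\cdot|i)\big)\\
&\le(E_tN+C)\,D(\nu_t\|\nu_s)~.
\end{align*}
The last step uses $D(\pi_t\|\pi_s)\le CD(\nu_t\|\nu_s)$. This holds by Pinsker's inequality, since $\pi_t$ is bounded below and is a Lipschitz function of the transition matrix. Hence $E_tN\ge nr(t)-C$. For a deterministic simulator the same calculation with entropies gives $nH(\nu'_t)\le(E_tN+C)H(\nu_t)$ as well.

For the upper bound we prove slightly more, for use in the next section. Let $\Xi_n$ be a family of paths of $n$ steps, one from each state of $S'$. Paths at different states move independently according to $\nu'_t$, and paths at the same state move together. Since the graph is irreducible and aperiodic, the time until all paths have merged has a geometric tail, uniformly in $t$. We show that
\begin{quote}
$(*)$ from a source trajectory with any initial state, one can generate $\Xi_n$ exactly, for all $t$, reading on average at most $nr(t)+o(n)$ transitions, uniformly in $t$.
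\end{quote}
The theorem follows on drawing a state from $\pi'_t$ by Lemma \ref{lem:regular} and following its path.

Regard the rows of the two transition matrices as dice, and use (A) to identify $T$ with a submanifold of $\Delta$. The successive transitions out of the various states $i$ are independent rolls of the corresponding dice. The time needed to see $na_i$ transitions out of $i$ has mean $na_i/\pi_t(i)+O(1)$ and variance $O(n)$. So the initial rolls in Proposition \ref{prop:dice} take expected time
\[
n\max_i\frac{a_i}{\pi_t(i)}+O(\sqrt n)~.
\]
A round is obtained by reading on until a transition out of every state has been seen, and keeping the first one for each state. It is independent of the past and takes bounded conditional expected time.

Fix $\delta>0$ and $t_0\in T$. Choose rationals $a_i$ with $r(t_0)+\delta\le a_i/\pi_{t_0}(i)\le r(t_0)+2\delta$. Then choose rationals $b_j>\pi'_{t_0}(j)$ so close to $\pi'_{t_0}(j)$ that \eqref{eq:hyp} holds at $t_0$. Shrink the neighborhood $V$ given by Proposition \ref{prop:dice} so that, for $t\in V$,
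\[
\max_ia_i/\pi_t(i)\le r(t)+3\delta~,\qquad\pi'_t(j)\le b_j\ \mbox{ for all } j~.
\]
This is possible because $r$ is lower semicontinuous.

Run the procedure of the proposition, with $n$ rounded up to an admissible value. Build $\Xi_n$ from its table, using the next unused roll of die $j$ whenever state $j$ is occupied. If those rolls run out, make more by Lemma \ref{lem:regular}. The demand on die $j$ is at most the number of visits of one path to $j$ plus the merging time. So the expected number of extra rolls is $O(\sqrt n)$ for $t\in V$, and $O(n)$ always. We have a procedure that is exact for \emph{every} $t\in T$. It takes expected time $O(n)$ on $T$, and at most $n(r(t)+3\delta)+o(n)$ on $V$.

Cover $T$ by the interiors of finitely many such neighborhoods. By the Lebesgue number lemma, $\lceil\sqrt n\,\rceil$ preliminary rounds suffice to select one that contains $t$ with probability tending to one, uniformly in $t$. Run the selected procedure on the subsequent observations. The output is exact whatever the selection, and a wrong selection contributes $o(n)$ to the expected time. Letting $\delta$ tend to zero slowly proves $(*)$.

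For deterministic simulators, replace $r$ throughout by $\max\{r,H(\nu')/H(\nu)\}$. The $b_j$ can then be chosen to satisfy the entropy condition of Proposition \ref{prop:dice} too. The additional uses of Lemma \ref{lem:regular} need $O(1)$ von Neumann bits each, on average. \hfill$\Box$

\section{Proof of Theorem \ref{thm:channel}}\label{sec:channel}

Suppose first that a finitary channel exists. Fix $s\ne t$ and $\delta>0$, and write $D:=D(\nu_t\|\nu_s)$ and $D':=D(\nu'_t\|\nu'_s)$. Let $\mathcal A_n$ be the set of paths $y$ in the target graph with $\log(\nu_t'^{(n)}(y)/\nu_s'^{(n)}(y))\ge n(D'-\delta)$. Call a position in $[0,n]$ \emph{settled} if its window lies in $[0,n]$. Let $\mathcal E_n$ be the event that at most $\delta n$ positions are unsettled and that the settled outputs agree with some word in $\mathcal A_n$. This event is determined by the input and noise on $[0,n]$.

Under $\nu_t$ the expected number of unsettled positions is $o(n)$. Hence $P_t(\mathcal E_n)\to1$ by the ergodic theorem, and a change of measure gives $P_s(\mathcal E_n)\ge\frac12e^{-n(D+\delta)}$ for large $n$. On $\mathcal E_n$ the output differs from a word of $\mathcal A_n$ in at most $\delta n$ places, so its log-likelihood ratio is at least $n(D'-C\delta)$. Markov's inequality gives $P_s(\mathcal E_n)\le e^{-n(D'-C\delta)}$. Letting $n\to\infty$ and then $\delta\to0$ gives $D'\le D$.

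Now suppose that \eqref{eq:contract} holds, and take $\kappa<\rho<1$. By $(*)$ there is a constant $C$ such that, for every $\ell$, we can generate $\Xi_\ell$ from at most $\rho\ell+C$ transitions on average. Enlarge $C$ so that it bounds all mean hitting times of the source. Choose $0<\delta<1$ with $(1-\rho)/\delta>2C+1$.

Use part of the noise to mark each integer independently with probability $\delta$. At each mark start a \emph{job}, whose task is to generate $\Xi_\ell$, where $\ell$ is the distance to the next mark. Its auxiliary randomness is the rest of the noise at its mark. Each job keeps its own source trajectory, which begins with the value of $X$ at its mark. The transition $(X_m,X_{m+1})$ is offered to the most recent unfinished job started at or before time $m$. The job appends it if its trajectory currently ends in the state $X_m$. Otherwise the transition is discarded. Older jobs never affect newer ones, so the history of each job is defined by running this rule from its own mark.

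Start from a mark, say at time zero, and number the jobs $1,2,\dots$. We may generate the source as follows. Give each job independent stacks of rolls, one stack for each state, and keep a spare set of stacks for transitions that no job appends. Read each transition from the top of the appropriate stack. The choice of stack depends only on the past of $X$ and on the noise, so $(X,\xi)$ has the correct law.

Let $\mF_k$ be generated by $X_0$, the spare stacks, and the lengths, auxiliary randomness and stacks of jobs $1,\dots,k$. The starting time and state of job $k$ are $\mF_{k-1}$-measurable. Given $\mF_{k-1}$, its length $\ell_k$ is geometric with mean $1/\delta$. Given also $\ell_k$, the output it would produce on completion has the law of $\Xi_{\ell_k}$, and the number of transitions it needs has mean at most $\rho\ell_k+C$. In particular, given the marks, these outputs are independent and have the correct laws.

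We check that every job finishes. Let $\tau$ be the completion time of job 1, and let $J$ be the number of jobs started before $\tau\wedge m$. Then $\{J\ge k\}\in\mF_{k-1}$. Before time $\tau$, a run of discarded transitions can begin only when a job finishes, and its conditional mean length is at most $C$. Choose $L$ with $E\min(\ell_k,L)\ge1/\delta-1$. Since $\sum_{k\le J}\min(\ell_k,L)\le(\tau\wedge m)+L$, Wald's identity gives
\[
(1/\delta-1)EJ-L\le E(\tau\wedge m)\le(\rho/\delta+2C)EJ~.
\]
By the choice of $\delta$, both $EJ$ and $E(\tau\wedge m)$ are bounded in $m$. So $\tau$ is almost surely finite.

Place each $\Xi_\ell$ between its two marks. Almost surely, infinitely many of those to the left of any position have all their paths merged by the end. There is then exactly one two-sided path $Y$ that follows one path of each family. It has law $\nu'_t$. Indeed, a path started with distribution $\pi'_t$ at a distant mark is a stationary $\nu'_t$-chain, and it agrees with $Y$ after the first merger. The construction commutes with the shift. To find $Y_0$ we need the jobs back to the last completely merged family, and each of these finitely many jobs is determined by a finite stretch of input and noise. So the channel is finitary. \hfill$\Box$

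\section{Proof of Theorem \ref{thm:renyi}}\label{sec:renyi}

Write $R_\alpha:=R_\alpha(\nu\|\theta)$ and $R'_\alpha:=R_\alpha(\nu'\|\theta')$. Both extend continuously to $[0,1]$ and the first is positive, so $r_*<\infty$.

Suppose there are nonadaptive simulators with $EN\le\rho n$ for infinitely many $n$. Fix $\delta>0$ and put $m:=\lceil(\rho+\delta)n\rceil$. The event $\{N\le m\}$ is independent of the source and has probability at least $c:=\delta/(\rho+\delta)$. Conditioning on it gives a stochastic kernel $K$ with $\nu'^{(n)}\ge cK\nu^{(m)}$ and $\theta'^{(n)}\ge cK\theta^{(m)}$. By H\"{o}lder's inequality, for $0<\alpha<1$,
\[
\sum_y\nu'^{(n)}(y)^\alpha\,\theta'^{(n)}(y)^{1-\alpha}\ge c\sum_x\nu^{(m)}(x)^\alpha\,\theta^{(m)}(x)^{1-\alpha}~.
\]
By \eqref{eq:renyi}, $R'_\alpha\le(\rho+\delta)R_\alpha$. Hence $\rho\ge r_*$.

Conversely, let $\rho>r_*$, $\kappa:=r_*/\rho$ and $m:=\lceil\rho n\rceil$. We first construct a stochastic kernel $K$ such that, uniformly over output words,
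\begin{equation}\label{eq:dom}
K\nu^{(m)}\le(1+o(1))\,\nu'^{(n)}~,\qquad K\theta^{(m)}\le(1+o(1))\,\theta'^{(n)}~.
\end{equation}
Sort the source paths into $O(n)$ classes by the integer part of their log-likelihood ratio. The ratio varies by at most a factor $e$ on a class $\mathcal C$. So \eqref{eq:renyi} gives a constant $C_2\ge1$ such that, if we define $x_1,x_2$ by $\nu^{(m)}(\mathcal C)=C_2e^{-nx_1}$ and $\theta^{(m)}(\mathcal C)=C_2e^{-nx_2}$, then
\begin{equation}\label{eq:class}
\alpha x_1+(1-\alpha)x_2\ge\rho\,\alpha(1-\alpha)R_\alpha\quad\mbox{for } 0\le\alpha\le1~.
\end{equation}
We have $\rho D(\nu\|\theta)>D(\nu'\|\theta')$. Taking $\alpha$ close to one in \eqref{eq:class}, we find $\delta>0$ such that $x_1<\delta$ implies $x_2>D(\nu'\|\theta')+2\delta$. Decreasing $\delta$, we may also assume that $x_2<\delta$ implies $x_1>D(\theta'\|\nu')+2\delta$.

Assign a chain $\mu$ on $S'$ to each class. If $x_1<\delta$ take $\mu=\nu'$, and if $x_2<\delta$ take $\mu=\theta'$. For the other classes consider the closed convex set of points in the plane that dominate $(D(\mu\|\nu'),D(\mu\|\theta'))$ for some edge distribution $\mu$ with equal marginals. By \eqref{eq:var}, this set is the intersection of the half-planes $\alpha y_1+(1-\alpha)y_2\ge\alpha(1-\alpha)R'_\alpha$, $0\le\alpha\le1$. By \eqref{eq:class} it contains $(\kappa x_1,\kappa x_2)$. Mix the corresponding edge distribution with that of $\nu'$, giving the latter a small weight $\eta$. This yields a chain $\mu$ with transition probabilities at least $c\eta$ on all edges, and
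\[
D(\mu\|\nu')\le\kappa x_1+C\eta~,\qquad D(\mu\|\theta')\le\kappa x_2+C\eta~.
\]

On each class let $K$ output a sample from $\mu^{(n)}$, conditioned on the event that its log-likelihood ratios against $\nu'^{(n)}$ and $\theta'^{(n)}$ are at most $n(D(\mu\|\nu')+\eta)$ and $n(D(\mu\|\theta')+\eta)$ respectively. For fixed $\eta$ this event has probability tending to one, uniformly over classes. The classes with $x_1<\delta$ contribute at most $1+o(1)$ in total to the ratio $K\nu^{(m)}/\nu'^{(n)}$. A class with $x_2<\delta$ contributes $O(e^{-n(2\delta-\eta)})$. Any other class contributes $O(e^{-n((1-\kappa)\delta-C\eta)})$. For small $\eta$ this proves the first half of \eqref{eq:dom}, and the second is symmetric.

Fix $0<\epsilon<1$. For large $n$, the probability distribution $\tilde\nu:=(\nu'^{(n)}-(1-\epsilon)K\nu^{(m)})/\epsilon$ lies between $\frac12\nu'^{(n)}$ and $\frac1\epsilon\nu'^{(n)}$, and similarly for $\tilde\theta$. So $e^{-C_3n}\tilde\theta\le\tilde\nu\le e^{C_3n}\tilde\theta$ for large $n$, with $C_3$ independent of $\epsilon$. Since $R_{1/2}>0$, the likelihood ratio test on $Cn$ observations has error probabilities $e_1$ under $\nu$ and $e_2$ under $\theta$ that are at most $\frac12e^{-C_3n}$. According as it decides for $\nu$ or for $\theta$, output a sample from
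\[
\frac{(1-e_2)\tilde\nu-e_1\tilde\theta}{1-e_1-e_2}\qquad\mbox{or}\qquad\frac{(1-e_1)\tilde\theta-e_2\tilde\nu}{1-e_1-e_2}~.
\]
These are probability distributions, and the output has law $\tilde\nu$ under $\nu$ and $\tilde\theta$ under $\theta$. Use this procedure with probability $\epsilon$, and use $K$ otherwise. The result is a nonadaptive simulator with $EN\le\lceil\rho n\rceil+C\epsilon n$. Since $\rho>r_*$ and $\epsilon$ were arbitrary, the proof is complete. \hfill$\Box$

\section{Concluding remarks}\label{sec:end}

Under assumption (A), relative entropy rates alone determine the first order cost of exact sequential simulation with auxiliary randomness. Theorem \ref{thm:channel} does not decide the critical case in which the best constant in \eqref{eq:contract} equals one. We have also not treated nonsmooth families, or families in which transition probabilities tend to zero, such as a coin whose bias ranges over all of $(0,1)$.

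Theorem \ref{thm:renyi} is proved for two hypotheses. For a general smooth model, \eqref{eq:var} suggests comparing the quantities $\min_\mu\int D(\mu\|\nu_t)\,\omega(dt)$ of source and target over all priors $\omega$. The rejection sampling in Section \ref{sec:iid} is adaptive, so a proof would need a different treatment of the remainder.

\appendix

\section{Proof of Lemma \ref{lem:regular}}\label{app:regular}

Let $f$ be one of the $f_e$, and put
\[
\|g\|_l:=\max_{|\beta|\le l}\ \sup_{p\in\Delta}\frac{|\partial^\beta g(p)|}{n^{|\beta|/2}f(p)}~.
\]
Then $\|f\|_4\le c_0$, and $f(p')\le f(p)e^{C\sqrt n|p-p'|}$ for $p,p'\in\Delta$. Let $\mB_Ng(p)$ be the mean of $g$ at the empirical distributions of $N$ rounds. This is the Bernstein polynomial of $g$. Differentiating the multinomial probabilities, and writing finite differences as integrals, gives
\[
\partial^\beta\mB_Ng(p)=c_{N,\beta}\,E(\partial^\beta g)(Z_\beta)~,\qquad1-C/N\le c_{N,\beta}\le1~,
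\]
for $|\beta|\le4\le N$. Here $NZ_\beta$ is the vector of counts, modified for each differentiation by omitting one roll of the die concerned and adding an independent uniform $[0,1]$ variable to the coordinate concerned. Thus $Z_\beta\in\Delta$ and $|EZ_\beta-p|\le C/N$. For $N\ge n$, Hoeffding's inequality bounds
\[
E\big[(1+N|Z_\beta-p|^2)\,e^{C\sqrt n|Z_\beta-p|}\big]
\]
by a constant. Estimating directly, and then by Taylor's theorem with second order remainder, we obtain a constant $c_1\ge1$, depending only on $c_0$ and $\Delta$, such that for $N\ge\max(n,4)$
\begin{equation}\label{eq:bern}
\|\mB_Ng\|_4\le c_1\|g\|_4~,\qquad\|g-\mB_Ng\|_l\le c_1\frac nN\|g\|_{l+2}\quad(l=0,2)~.
\end{equation}

Put $\Gamma:=2(1+c_1)$, and choose integers $\Lambda\ge2\Gamma$ and $L\ge8\Lambda c_0c_1$. Let $\delta:=1/(2\Lambda)$ and $N_m:=Ln\Lambda^m$. Define $g_0:=f$ and
\[
g_{m+1}:=\frac{g_m-(1-\delta)\mB_{N_m}g_m}{\delta}=g_m+\frac{1-\delta}{\delta}\,(g_m-\mB_{N_m}g_m)~.
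\]
The first bound in \eqref{eq:bern} gives $\|g_m\|_4\le c_0(\Gamma\Lambda)^m$. The second, with $l=2$, then gives $\|g_{m+1}-g_m\|_2\le c_0\Gamma^m$, whence $\|g_m\|_2\le c_0\Gamma^m$. With $l=0$ it now gives
\[
\|g_{m+1}-g_m\|_0\le\frac{2\Lambda c_0c_1}{L}\Big(\frac\Gamma\Lambda\Big)^m\le2^{-m-2}~.
\]
So $f/2\le g_m\le3f/2$ for all $m$, and telescoping yields
\[
f=\sum_{m\ge0}(1-\delta)\delta^m\,\mB_{N_m}g_m~.
\]
The recursion is linear and fixes constants. The positive functions $g_{m,e}$ obtained from the various $f_e$ therefore sum to one for each $m$. Choose $m$ with probability $(1-\delta)\delta^m$, take $N_m$ rounds with empirical distributions $z$, and output $e$ with probability $g_{m,e}(z)$. The output has the required law, and the mean number of rounds is at most $2Ln$. \hfill$\Box$

\section{Proof of Lemma \ref{lem:below}}\label{app:below}

Fix $\epsilon$. Constants written $C_\epsilon$ may depend on it, and other constants do not.

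If $z_n\to z$ in the support of $\chi$, then under $Q_{z_n}$ the vector $u(y,z_n)$ converges in law to a centered Gaussian with covariance $G'(z)^{-1}$. The corresponding $\sigma$ has covariance $G-B$, so $\exp(-\frac12\sigma^\top B^{-1}\sigma)$ has mean $(\det B/\det G)^{1/2}$. Since $\gamma$ is bounded and jointly continuous, the mean of $\gamma_{z_n}(u(y,z_n))$ tends to one. By compactness, $\sum_yK(y|z)\le1$ for all $z$ once $n$ is large.

Write $w_y=1-(1-\epsilon)\psi_y$. Since $P_p(Z=z)=P_z(Z=z)e^{-nD_a(z\|p)}$, equation \eqref{eq:K} gives
\begin{equation}\label{eq:sum}
\psi_y(p)=\sum_zP_z(Z=z)\,\chi(z)\,\gamma_z(u(y,z))\,\phi(\epsilon u(y,z))\,e^{-n\Psi}~,
\end{equation}
where
\[
\Psi:=D_a(z\|p)-D_b(F(z)\|F(p))-\sum_{j,e}b_j\big(\hat y_j(e)-F_j(z)(e)\big)\log\frac{F_j(z)(e)}{F_j(p)(e)}~.
\]
Only $\Psi$ depends on $p$. Put $h:=\sqrt n\,(z-p)$. This vector ranges over a translate of a lattice, whose cell volume we call $\omega_n$. Stirling's formula gives, uniformly on $U$,
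\[
P_z(Z=z)=(1+o(1))\,\omega_n\,(2\pi)^{-k/2}(\det G(z))^{1/2}~.
\]

In a nonzero term of \eqref{eq:sum} we have $|u(y,z)|\le1/\epsilon$. For $p\in O$, \eqref{eq:gap} therefore gives $n\Psi\ge c|h|^2-C_\epsilon|h|$. The two divergences in $\Psi$ have zero gradient in $p$ at $p=z$. So the first derivatives of $n\Psi$ are bounded by $C_\epsilon\sqrt n\,(1+|h|)$. Its derivatives of orders two to five are $O(n)$. Consequently, for $|\beta|\le5$, the $\beta$-th derivative of a term of \eqref{eq:sum} is bounded in absolute value by
\begin{equation}\label{eq:major}
C_\epsilon\,n^{|\beta|/2}\,\omega_n\,e^{-c|h|^2}~.
\end{equation}

Take any sequence of values of $n$ tending to infinity, with points $p_n\in T_1$ and tables $y_n$. By \eqref{eq:major}, the functions
\[
\Phi_n(x):=\psi_{y_n}(p_n+x/\sqrt n)~,\qquad|x|\le1~,
\]
are bounded in $C^5$. Pointwise convergence of these functions thus implies convergence in $C^4$. Pass to a subsequence along which $p_n\to p$ and $u_n:=u(y_n,p_n)$ either tends to infinity or converges.

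If $|u_n|\to\infty$, then every nonzero term has $|h|\ge c|u_n|-C_\epsilon$, because $F$ is Lipschitz. So $\Phi_n\to0$ by \eqref{eq:major}. If $\chi(p)=0$, then again $\Phi_n\to0$, by dominated convergence.

In the remaining case $u_n\to u$ and $\chi(p)>0$. Evaluate all matrices at $p$, and first take $x=0$. Locally uniformly in $h$, we have $u(y_n,z)\to u-Ah$ and
\[
n\Psi\to\tfrac12h^\top Bh-\sigma_h^\top h~,\qquad\sigma_h:=A^\top G'(u-Ah)~.
\]
Note that $\sigma_h-Bh=\sigma_0-Gh$. The total exponent in $\gamma_z e^{-n\Psi}$ therefore converges to
\[
-\tfrac12h^\top Bh+\sigma_h^\top h-\tfrac12\sigma_h^\top B^{-1}\sigma_h=-\tfrac12(\sigma_0-Gh)^\top B^{-1}(\sigma_0-Gh)~.
\]
The accompanying constant is $(2\pi)^{-k/2}\det G\,(\det B)^{-1/2}$. Together they form the Gaussian probability density in $h$ with mean $G^{-1}\sigma_0$ and covariance $G^{-1}BG^{-1}$. By \eqref{eq:major}, the Riemann sums \eqref{eq:sum} converge to the corresponding integral. For general $x$, the vector $u$ is replaced by $u-Ax$. Hence
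\[
\Phi_n(x)\to\chi(p)\,\Theta(u-Ax)~,\qquad
\Theta(u):=E\,\phi\big(\epsilon(u-AG^{-1}A^\top G'u-A\eta)\big)~,
\]
where $\eta$ is centered Gaussian with covariance $G^{-1}BG^{-1}$.

The matrices here are bounded on the support of $\chi$. Thus $0\le\Theta\le1$, the derivatives of $\Theta$ of orders one to four are bounded by $C\epsilon$, and $1-\Theta(u)\le C\epsilon(1+|u|)$.

In every case, then, $w_{y_n}(p_n)$ has a limit that is at least $\epsilon$, and $n^{-|\beta|/2}|\partial^\beta w_{y_n}(p_n)|$ has a limit that is at most $C\epsilon$ for $1\le|\beta|\le4$. If $\chi(p_n)=1$ along the sequence, $w_{y_n}(p_n)/(1+|u_n|)$ has a limit that is at most $C\epsilon$. Also $w_y\le1$ trivially. Since the original sequence was arbitrary, (i), (ii) and (iii) hold for all large $n$, with the constant $C+1$. \hfill$\Box$

\end{document}
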